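\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cMb}{\overline{\mathcal M}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Saturation of Robust Working Models in Group Sequential Comparisons of Restricted Mean Survival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restricted mean survival time (RMST) is often adjusted for covariates by fitting a survival regression model and averaging the fitted curves over the patients in a trial. For uncensored outcomes, linear and logistic models used in this way estimate the treatment effect consistently even when they are wrong. This paper determines which survival models, fitted by maximum likelihood, keep that guarantee in a group sequential (GS) trial with staggered entry. At a single analysis with a known censoring distribution, any model can be made robust by adding one parameter. We prove that one interim analysis, held while enrollment is open, changes the answer completely. A model is robust at both analyses if and only if it is saturated, meaning that it is fully nonparametric within the prognostic strata it can distinguish. The result holds for arbitrary sets of conditional hazards with bounded logarithms, even when the enrollment and dropout distributions are known. If the model allows the treatment effect to change sign across patients, then merely avoiding asymptotic bias under the null hypothesis forces local saturation. The obstruction comes from likelihood fitting: replacing the Breslow estimator by a backward recursion gives a GS test, based on the stratified Cox model, that remains valid when that model is wrong. An example shows that without this change a harmful treatment can be declared beneficial with probability tending to one.
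\end{abstract}

\section{Introduction}

The restricted mean survival time (RMST) at a time $\tau$ is the expected time lived during $[0,\tau]$. The difference between the RMSTs of two randomized groups is defined without any model, and this is a main reason for preferring it to the hazard ratio. Adjustment for baseline covariates brings a model back into the analysis. In the method of \cite{Zucker98}, a treatment-stratified Cox model is fitted and its survival curves are averaged over the patients of both arms, a procedure known as standardization. \cite{ZLM25} extended this method to group sequential (GS) trials with staggered entry. They showed that the resulting statistics have independent increments, assuming that the covariates act as the stratified Cox model specifies.

For other outcomes no such assumption is needed. In a randomized trial, analysis of covariance is consistent whether or not the linear model is correct \citep{YangTsiatis01}, and the same is true of standardization with generalized linear models having a canonical link \citep{RvdL10}. An investigator can therefore write a small regression model into the protocol, fit it by maximum likelihood at every analysis, and put only precision at risk. It is natural to ask which survival model plays this role.

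It is known that the Cox model does not. Its estimates converge under misspecification to limits that depend on the censoring distribution \citep{SK86}. Tests can remain valid under the strong null hypothesis that treatment has no effect at any covariate value \citep{KongSlud97}, but \cite{Gabriel24} showed by simulation that standardization with Cox, Weibull and flexible proportional hazards models is not robust away from that hypothesis. Robust estimators are available by weighting, augmentation or targeting \citep{MvdL09,Diaz19,TD22}, and they can be combined across analyses to obtain independent increments \citep{VBR25,TD25}. These estimators correct the fit separately at each analysis, using the censoring distribution at that time. They leave open whether a better choice of model would make the correction unnecessary.

We answer this question without restricting the form of the model. The answer depends on the number of analyses. For one analysis, there is a survival analogue of the canonical link, and one intercept on that scale makes any model robust. One might then expect a second analysis to require a second intercept. Our main result, Theorem 2, shows that it requires an unrestricted function of time and prognosis. When the interim analysis falls within the enrollment period, the only robust models are, up to closure, unions of nonparametric stratified models. This excludes the usual regression models, and also any regression model tailored to the known design of the trial that stops short of saturation. Theorem 3 gives a local version for models that are required only to be unbiased when the two RMSTs are equal.

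The proofs draw on three existing ideas. The path along which a model must extend at one analysis is a universal least favorable submodel in the sense of \cite{vdLG16}, and its sufficiency is the principle behind targeted estimation. Necessity is a flow-invariance argument in the spirit of \cite{Brezis70}. With two analyses, we must find all models preserved by two flows acting simultaneously on every covariate value. This is a problem of ensemble controllability \citep{AS20,CLT20}, and we use the extension technique of \cite{JK81}, which enlarges a family of vector fields by conjugation and limits. Here the two fields are dictated by the trial, and the state of each covariate value is an entire hazard curve. The main work is to identify exactly what these two fields generate.

The remainder of the paper has the following plan. Section 2 defines robustness, characterizes it at one and at two analyses, and gives a GS test that avoids the obstruction. Section 3 presents an example in which Cox standardization reverses the sign of the treatment effect. Section 4 discusses the scope of the results. All proofs are in the Appendix.

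\section{Methods}

\subsection{Data Notation}

Consider $n$ independent and identically distributed patients. Each has an enrollment time $E$, a dropout time $T^c$, a treatment arm $A\in\{0,1\}$, baseline covariates $Z$ with distribution $F$, and a survival time $T$. Randomization makes $A$ independent of $Z$, with $\Pr(A=i)=\pi_i>0$. We assume that $E$, $T^c$ and $(A,Z,T)$ are mutually independent. At calendar time $u$, a patient with $E\le u$ contributes $A$, $Z$, the time $X=\min(T,T^c,u-E,\tau)$, and the indicator $\delta=I(T=X<\tau)$.

An analysis at time $u$ is described by its \emph{follow-up function}
\[
G(t)=\Pr(T^c\ge t)\Pr(E\le u-t),\qquad 0\le t\le\tau .
\]
All follow-up functions are assumed to be continuous, with $G(\tau)>0$.

\subsection{Covariate-adjusted RMSTs under a Working Model}

Let $\cH$ be the set of pairs $P=(\lambda_0,\lambda_1)$ of conditional hazards $\lambda_i(t|z)$, $0\le t<\tau$, whose logarithms are bounded and measurable. The bound may depend on $P$. Write $S_i$ and $f_i=\lambda_iS_i$ for the corresponding survival functions and densities. Superscripts identify the member of $\cH$ when necessary. Define
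\[
\mu_i(z)=\int_{[0,\tau]}S_i(t|z)\,\kappa(dt),\qquad
\Delta(P)=\int\{\mu_1(z)-\mu_0(z)\}\,dF(z),
\]
where $\kappa$ is a finite measure such that $\gamma(t)=\kappa([t,\tau])$ is continuous on $[0,\tau]$ and positive on $[0,\tau)$. Lebesgue measure gives the RMST difference, with $\gamma(t)=\tau-t$. A unit mass at $\tau$ gives the difference in survival probabilities, with $\gamma=1$. All four theorems cover both cases.

A \emph{working model} is any nonempty set $\cM\subset\cH$. It need not be smooth, convex or finite dimensional, and it may share parameters between arms. If $P$ is the truth, the expected log likelihood ratio of $P$ to $Q$ at an analysis with follow-up function $G$ is
\begin{equation}\label{eq:KL}
\KL_G(P,Q)=\sum_{i=0}^1\pi_i\int\!\!\int_0^\tau G\,S_i^P
\Bigl\{\lambda_i^Q-\lambda_i^P-\lambda_i^P\log\frac{\lambda_i^Q}{\lambda_i^P}\Bigr\}\,dt\,dF .
\end{equation}
In large samples, likelihood fitting minimizes \eqref{eq:KL} over $Q\in\cM$, and standardization reports $\Delta(Q)$. For the stratified Cox model, this minimization gives the limits of the partial likelihood and Breslow estimators. Since a minimizer need not exist in general, we use \emph{minimizing sequences}, that is, sequences $Q_k\in\cM$ with $\KL_G(P,Q_k)\to\inf_{Q\in\cM}\KL_G(P,Q)$.

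We call $\cM$ \emph{robust at $G$} if, for every $P\in\cH$, some minimizing sequence satisfies $\Delta(Q_k)\to\Delta(P)$. Only the difference between arms must be recovered, so the biases in the two arms are allowed to cancel. Theorem 1 shows that ``some'' can be replaced by ``every''. Thus, for any fitting procedure $\hat Q\in\cM$ whose divergence \eqref{eq:KL} tends in probability to the infimum, robustness is equivalent to consistency of $\Delta(\hat Q)$ for all $P$.

Let $\cMb$ be the closure of $\cM$ in $\cH$ under the pseudometric
\[
d(P,Q)=\sum_{i=0}^1\int\!\!\int_0^\tau
\bigl(|\lambda_i^P-\lambda_i^Q|+|\log\lambda_i^P-\log\lambda_i^Q|\bigr)\,dt\,dF .
\]
As shown in the Appendix, $P\in\cMb$ if and only if $\inf_{Q\in\cM}\KL_G(P,Q)=0$, whatever the choice of $G$.

\subsection{Robustness at a Single Analysis}

For a follow-up function $G$, define the transformed hazard
\begin{equation}\label{eq:link}
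\ell_i(t|z)=G(t)\log\lambda_i(t|z)+\int_t^\tau G(v)\lambda_i(v|z)\,dv .
\end{equation}
Every bounded measurable $\ell=(\ell_0,\ell_1)$ arises from exactly one member of $\cH$. Put $c_0=1/\pi_0$ and $c_1=-1/\pi_1$. For real $s$, let $\Phi^G_sQ$ be the member of $\cH$ obtained from $Q$ by adding $sc_i\gamma(t)$ to $\ell_i(t|z)$.

\begin{theorem}\label{thm:one}
A working model $\cM$ is robust at $G$ if and only if $\Phi_s^G\cMb\subset\cMb$ for all real $s$. In that case, for all $P\in\cH$ and $Q\in\cM$,
\begin{equation}\label{eq:excess}
\{\Delta(Q)-\Delta(P)\}^2\le\frac{2\gamma(0)^2}{\pi_0\pi_1G(\tau)}
\Bigl\{\KL_G(P,Q)-\inf_{Q'\in\cM}\KL_G(P,Q')\Bigr\}.
\end{equation}
For any $\cM$, the one-parameter extension $\{\Phi_s^GQ:Q\in\cM,\ s\in\mathbb R\}$ is robust at $G$.
\end{theorem}

Thus \eqref{eq:link} acts as a canonical link for censored data, with $s$ as its intercept. In particular, a fixed sample trial with a known follow-up function admits robust parametric models.

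\subsection{Robustness at Two Analyses}

Now let $G_1$ and $G_2$ be the follow-up functions at calendar times $u_1<u_2$. We use the following condition.

\begin{description}
\item[(A)] For some $t_0\in[0,\tau)$, the ratio $\rho=G_2/G_1$ is constant on $[0,t_0]$ and strictly increasing on $[t_0,\tau]$.
\end{description}

Suppose that enrollment has a positive density on the accrual period $[0,a]$, that the final analysis is at $u_2\ge a+\tau$, and that the interim analysis is at any $u_1\in(\tau,a+\tau)$. Then $\rho(t)=1/\Pr(E\le u_1-t)$, so (A) holds with $t_0=\max(u_1-a,0)$, whatever the dropout distribution. The case $t_0=0$ means that enrollment is open at the interim analysis. Under uniform enrollment, (A) also holds with $t_0=0$ for any two analyses with $\tau<u_1<u_2\le a$.

For $Q\in\cH$, let $\cT_{ir}(Q)$ be the $\sigma$-field on the covariate space generated by the functions $z\mapsto\int_t^\tau\lambda_i^Q(v|z)\,dv$, $r\le t\le\tau$. It describes the prognostic strata that $Q$ distinguishes among patients in arm $i$ who are alive at time $r$. We call $P\in\cH$ a \emph{recalibration} of $Q$ if
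\[
\cT_{ir}(P)\subset\cT_{ir}(Q),\qquad i=0,1,\quad 0\le r<\tau .
\]
In words, patients who share a hazard curve after time $r$ under $Q$ must also share one under $P$, and the curves are otherwise arbitrary. A model is \emph{saturated} if $\cMb$ contains every recalibration of each of its members.

\begin{theorem}\label{thm:two}
Suppose that (A) holds, and let $\cM$ be any working model.
\begin{itemize}
\item[(a)] If $t_0=0$, the following are equivalent: (i) $\cM$ is robust at $G_1$ and at $G_2$; (ii) $\cM$ is saturated; (iii) $\cM$ is robust at every follow-up function.
\item[(b)] If $t_0>0$, define $\ell$ by \eqref{eq:link} with $G=G_2$. Then $\cM$ is robust at $G_1$ and at $G_2$ if and only if, for each $Q\in\cMb$, the set $\cMb$ contains every recalibration $P$ of $Q$ such that
\begin{equation}\label{eq:early}
\ell_i^P(t|z)-\ell_i^Q(t|z)=sc_i\gamma(t)+\xi_i^0(z),\qquad 0\le t<t_0,\quad i=0,1,
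\end{equation}
for some real $s$ and some $\cT_{it_0}(Q)$-measurable functions $\xi_i^0$.
\end{itemize}
\end{theorem}

The simplest saturated model gives an unrestricted hazard to each arm within each cell of a partition of the covariate space. Its fit is the stratified Kaplan--Meier estimator. Theorem \ref{thm:two}(a) allows only a few variations on this model: the cells may differ between arms, they may merge as survival time increases, there may be infinitely many of them, and the likelihood may choose among several partitions.

To see what the theorem excludes, suppose that $\cM$ is robust at both analyses. Suppose also that for one member, one arm and one $r\in(t_0,\tau)$, the integral $\int_r^\tau\lambda_i(t|z)\,dt$ is a strictly monotone function of a linear predictor $\beta^Tz$. Then $\cMb$ has members whose hazard on $(t_0,r)$ is \emph{any} function $h(t,\beta^Tz)$ with bounded logarithm. For a continuous scalar covariate, proportional hazards, time-varying coefficient and additive hazards models make the hazard monotone in $z$. Accelerated failure time and proportional odds models make the survival function monotone in $z$. Both properties pass to the closure, and both fail if the hazard is made sufficiently large on a middle interval of covariate values. None of these models is robust at two analyses, however flexible its baseline.

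A trialist may ask for less than robustness, since the type I error rate concerns only $H_0:\Delta=0$. Call $\cM$ \emph{null-robust at $G$} if some minimizing sequence satisfies $\Delta(Q_k)\to0$ whenever $\Delta(P)=0$. Because the covariate distribution is also unknown under $H_0$, we require this with $F$ replaced by any $F'$ for which $\log(dF'/dF)$ is bounded. We say that $Q$ has a \emph{qualitative interaction} if $\mu_1^Q(Z)-\mu_0^Q(Z)$ takes each sign with positive probability.

\begin{theorem}\label{thm:null}
Suppose that (A) holds and that $\cM$ is null-robust at $G_1$ and at $G_2$. If $Q\in\cMb$ has a qualitative interaction, then there is $\eta>0$ such that $\cMb$ contains every recalibration $P$ of $Q$ that satisfies $\sup|\log\lambda^P-\log\lambda^Q|<\eta$ and, when $t_0>0$, satisfies \eqref{eq:early} with $s=0$.
\end{theorem}

Consider a model with such a member $Q$ that lacks these recalibrations. There is then a null distribution under which, at one of the two analyses, all sufficiently good fits have $|\Delta|$ bounded away from zero. A two-sided Wald test whose standard error tends to zero rejects with probability tending to one, for any fixed finite boundaries.

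This applies to the RMST under the treatment-stratified Cox model with a bounded, nondegenerate covariate. Choose piecewise constant baseline hazards with $\lambda_{01}>\lambda_{00}$ near zero and $\int_0^\tau\Lambda_{01}<\int_0^\tau\Lambda_{00}$, where $\Lambda_{0i}$ is the cumulative baseline hazard in arm $i$. The conditional difference $\int_0^\tau(e^{-\theta\Lambda_{01}}-e^{-\theta\Lambda_{00}})\,dt$ is positive for small relative risks $\theta$ and negative for large ones. A large coefficient and a common rescaling of the baselines therefore produce a qualitative interaction. Nearby recalibrations do not all have proportional hazards, so the model is not null-robust at both analyses.

\subsection{Group Sequential Testing with a Misspecified Cox Model}

The preceding results concern likelihood fitting. We now show that the Cox model, its coefficient estimate and the standardization formula can all be retained if the baseline hazard is estimated differently. The construction adapts the backward fitting of \cite{BR05} and the hazard targeting of \cite{MvdL09}. Since it solves one equation at each event time, the censoring weights cancel.

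Let $B(t)$ denote the baseline cumulative hazard on $(t,\tau]$, and define
\[
m(t|z;\beta,B)=\int_{[t,\tau]}\exp\bigl[-e^{\beta^Tz}\{B(t)-B(v)\}\bigr]\,\kappa(dv),
\qquad R=\gamma-m .
\]
For the RMST, $m$ is the restricted mean residual life. Consider analyses at times $u_1<\cdots<u_K$, with follow-up functions $G_1,\ldots,G_K$. At analysis $k$, let $\hat\beta_k$ be an estimate such as the stratified partial likelihood estimate. Let $t_1<\cdots<t_J$ be the event times in arm $i$, with risk sets $\mathcal R_j$, and let $Z_{(j)}$ be the covariate of the patient who fails at $t_j$. Put $\hat B_{ik}(t)=\sum_{t_j>t}d_j$ and $\hat m_{ik}=m(\cdot|\cdot;\hat\beta_k,\hat B_{ik})$, where $d_J,d_{J-1},\ldots,d_1$ are found in turn from
\begin{equation}\label{eq:back}
\sum_{l\in\mathcal R_j}\hat m_{ik}(t_j|Z_l)\bigl\{1-\exp(-e^{\hat\beta_k^TZ_l}d_j)\bigr\}
=\hat m_{ik}(t_j|Z_{(j)}).
\end{equation}
The weights in \eqref{eq:back} involve only later jumps. Each step is therefore a monotone scalar equation, with a unique finite root when at least two patients are at risk. If $\hat\beta_k=0$, the fitted curve is the Kaplan--Meier curve. Let $\hat\Delta_k$ be the average of $\hat m_{1k}(0|Z)-\hat m_{0k}(0|Z)$ over all patients enrolled by $u_k$.

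Let $N_k$ and $Y_k$ be a patient's counting and at-risk processes at analysis $k$, both zero if the patient is not yet enrolled. Define
\[
D_k(R)=\int_{(0,\tau]}\frac{\{\gamma(t)-R(t|Z)\}\,dN_k(t)+Y_k(t)\,dR(t|Z)}{G_k(t)} .
\]

\begin{theorem}\label{thm:back}
Suppose that $Z$ is a bounded vector, that the truth is any $P\in\cH$, and that each $\hat\beta_k$ converges in probability to a constant $\beta_k$. Then $\hat m_{ik}$ converges uniformly in probability to a limit $m^*_{ik}=\gamma-R^*_{ik}$. The vector $\sqrt n(\hat\Delta_k-\Delta)_{k\le K}$ converges in distribution to a centered normal vector with the covariance matrix of
\begin{equation}\label{eq:IF}
\varphi_k=\frac{I(E\le u_k)}{G_k(0)}\{m^*_{1k}(0|Z)-m^*_{0k}(0|Z)-\Delta\}
+\sum_{i=0}^1c_iI(A=i)D_k(R^*_{ik}).
\end{equation}
This matrix is consistently estimated by the empirical second moments of \eqref{eq:IF}, after substituting $\hat m_{ik}$, $\hat\Delta_k$ and uniformly consistent estimates of $G_k$. If the stratified Cox model is correct and every $\beta_k$ is its true coefficient, then for $j\le k$,
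\begin{equation}\label{eq:II}
\Cov(\varphi_j,\varphi_k)=\Var(\varphi_k)
=\frac{\Var\{\mu_1(Z)-\mu_0(Z)\}}{G_k(0)}
+\sum_{i=0}^1\frac1{\pi_i}\int\!\!\int_0^\tau\frac{(m^*_{ik})^2f_i}{G_k}\,dt\,dF .
\end{equation}
\end{theorem}

A suitable estimate of $G_k$ is the enrolled fraction times the Kaplan--Meier curve for censoring, and it is needed only for the covariance. When the covariance matrix is nonsingular, error spending boundaries \citep{LD83} computed from its estimate give the nominal asymptotic type I error rate, whether or not the Cox model holds. When the model does hold, \eqref{eq:II} is the independent increments structure, so these boundaries agree asymptotically with the standard ones.

\section{Example}

We calculate the limit of the Cox-standardized RMST difference in a hypothetical trial. Let $\tau=1$, let allocation be equal, and let $Z$ equal $0$ or $1$ with probability $1/2$. Every patient with $Z=1$ dies at a time uniform on $(0.01,0.02)$, in either arm. Half of the patients with $Z=0$ survive beyond $\tau$. The other half die at a time uniform on $(0.02,0.03)$ under control and on $(0,0.01)$ under treatment. Treatment thus prolongs no patient's life, and $\Delta=-0.005$.

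At a final analysis without dropout, the limiting partial likelihood equation for $\theta=e^\beta$ is
\[
\frac{\log(1+\theta)}{\theta}+\frac{\log(1+2\theta)}{2\theta}
-\theta\log\frac{2+2\theta}{1+2\theta}=0 .
\]
Its root is unique by concavity of the log partial likelihood, and lies between $7.8$ and $8$. For $t\ge0.03$, the Breslow estimators converge to
\[
\Lambda_{00}=\frac{\log(1+\theta)}{\theta}+\log2\approx0.97,\qquad
\Lambda_{01}=\log\frac{2+2\theta}{1+2\theta}+\frac{\log(1+2\theta)}{\theta}\approx0.42 .
\]
The standardized survival probability $(e^{-\Lambda_{0i}}+e^{-\theta\Lambda_{0i}})/2$ is therefore about $0.19$ under control and $0.35$ under treatment, although the true value is $0.25$ in both arms. The limiting RMST difference exceeds $0.97\times0.15-0.03>0.11$. A one-sided GS efficacy test based on this estimator declares the treatment beneficial with probability tending to one. Mixing each survival distribution with a small exponential component places the example in $\cH$ and changes these limits by an arbitrarily small amount. By Theorem \ref{thm:back}, the same $\hat\beta$ used with \eqref{eq:back} then gives a consistent estimate.

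\section{Discussion}

We have characterized the working models for which likelihood-based standardization is robust at an interim and a final analysis. Each analysis alone requires a single parameter. Staggered entry makes the two parameters act differently, and a model that accommodates both must be nonparametric in prognosis. These findings do not contradict \cite{ZLM25}, whose theorems assume that the model is correct. They show that the assumption cannot be removed by substituting another structured model. A robust GS analysis must use a saturated model, change the model from one analysis to the next, or depart from likelihood fitting. Targeted estimators take the second course, and Theorem \ref{thm:back} takes the third.

Several limits of the results should be noted. We assumed that enrollment and dropout are independent of patient characteristics. This makes the impossibility results stronger, but it is a real restriction in Theorem \ref{thm:back}. Theorems \ref{thm:two} and \ref{thm:null} concern exact asymptotic validity. They do not say that the bias is large in any given trial, and the example was built to be extreme. We have not studied the small-sample behavior of the estimator in Section 2.5. Extensions of interest include nonmonotone ratios $G_2/G_1$, null-robust models without a qualitative interaction, and the restricted mean time lost under competing risks.

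\section*{Appendix: Proofs of Theorems 1--4}
\appendix

\section{Notation and Properties of the Transformed Hazard}

We suppress $i$ and $z$ when working with a single curve. The symbol $\|\cdot\|$ denotes the supremum norm, boundedness refers to this norm, and $C$ is a constant that may change between occurrences. Put
\[
m(t)=\int_{[t,\tau]}\frac{S(v)}{S(t)}\,\kappa(dv),\qquad
R(t)=\gamma(t)-m(t)=\int_t^\tau\gamma(v)\frac{f(v)}{S(t)}\,dv .
\]
Then $0\le m,R\le\gamma(0)$, $\mu=m(0)$, $R(\tau)=0$ and $R'=-\lambda m$. Integrating the derivative of $S^PR^Q$ gives
\begin{equation}\label{eq:duhamel}
m^Q(t)-m^P(t)=\int_t^\tau\frac{S^P(v)}{S^P(t)}\,m^Q(v)\{\lambda^P(v)-\lambda^Q(v)\}\,dv .
\end{equation}
Fix $G$ and put $L(t)=\int_t^\tau G\lambda\,dv$. We write $L(t;\ell)$ and $R(t;\ell)$ to show the dependence on the curve $\ell$ in \eqref{eq:link}.

\begin{lemma}\label{lem:link}
\begin{itemize}
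\item[(a)] For each $r\in[0,\tau)$, the map $\log\lambda\mapsto\ell$ is a bijection of the bounded measurable functions on $[r,\tau)$. On bounded sets, it and its inverse are bounded and are Lipschitz in both the supremum and $L^1$ norms.
\item[(b)] Let a dot denote the derivative in a direction $\dot\ell$. Then
\[
|\dot L(t)|\le\|\dot\ell\|,\qquad
|\dot R(t)|\le\frac{2\gamma(0)}{G(\tau)}\min\Bigl(1,\int_t^\tau\lambda\,dv\Bigr)\|\dot\ell\| .
\]
If $\dot\ell=\gamma$, then $\dot L=R$, $\dot\lambda/\lambda=m/G$ and $\dot R\ge0$.
\item[(c)] Fix $\ell$ and $t<\tau$, and let $\epsilon\to\infty$. If $g$ is bounded and negative on $(t,\tau)$, then $R(t;\ell+\epsilon g)\to0$. If $h$ is continuous and nonincreasing on $[t,\tau]$ with $h(t)>0$, then $R(t;\ell+\epsilon h\gamma)\to\gamma(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The inverse is obtained from
\begin{equation}\label{eq:ode}
\lambda=e^{(\ell-L)/G},\qquad -L'=Ge^{(\ell-L)/G},\qquad L(\tau)=0 .
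\end{equation}
Since $-L'\le1$ wherever $L\ge\ell$, the solution exists on $[0,\tau]$ and satisfies
\begin{equation}\label{eq:Lbound}
0\le L(t)\le\max\Bigl(0,\sup_{[t,\tau)}\ell\Bigr)+\tau .
\end{equation}
Gronwall's inequality gives uniqueness and the Lipschitz bounds.

(b) Linearizing \eqref{eq:ode} and $-R'=\lambda(\gamma-R)$, and solving the resulting linear equations, gives
\begin{equation}\label{eq:lin}
\dot L(t)=\int_t^\tau\dot\ell(v)\frac{f(v)}{S(t)}\,dv,\qquad
\frac{\dot\lambda}{\lambda}=\frac{\dot\ell-\dot L}{G},\qquad
\dot R(t)=\int_t^\tau\frac{\dot\lambda(v)}{\lambda(v)}\,m(v)\frac{f(v)}{S(t)}\,dv .
\end{equation}
All the assertions follow.

(c) In the first case the hazard on $(t,\tau)$ is at most $e^{(\ell+\epsilon g)/G}$, and dominated convergence applies. In the second case, let $|x|<h(t)$ and $g=(h+x)\gamma$. The maximum of $g$ on $[t,\tau]$ is $g(t)>0$. We claim that $L(t;\ell+\epsilon g)/\epsilon\to g(t)$. By (b) we may take $\ell=0$, and \eqref{eq:Lbound} gives the upper bound. Suppose that $L(t)\le\epsilon\{g(t)-2\eta\}$ for some $\eta>0$. As $L$ is nonincreasing, we have $-L'\ge G(\tau)e^{\epsilon\eta}$ on a fixed interval to the right of $t$ on which $g\ge g(t)-\eta$. For large $\epsilon$ this contradicts \eqref{eq:Lbound}, proving the claim.

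By (b), the functions $x\mapsto L\{t;\ell+\epsilon(h+x)\gamma\}/\epsilon$ are convex, with derivative $R(t;\ell+\epsilon h\gamma)$ at zero. Near zero they converge to a linear function of slope $\gamma(t)$. Their derivatives at zero therefore converge to $\gamma(t)$.
\end{proof}

By part (b), $\Phi_s^G$ is the flow of the equation
\begin{equation}\label{eq:flow}
\partial_s\log\lambda_i(t|z)=c_i\,m_i(t|z)/G(t).
\end{equation}

\section{Proof of Theorem 1}

Write $\KL=\KL_G$ and $\Phi_s=\Phi_s^G$. For one pair of curves, put $\zeta=\log(\lambda^Q/\lambda^P)$ and $\chi=e^\zeta-1-\zeta$. Their contribution to \eqref{eq:KL} is $k=\int_0^\tau Gf^P\chi\,dt$. Since $\chi\ge(e^{\zeta/2}-1)^2$, we have
\begin{equation}\label{eq:chi}
|e^\zeta-1|\le\chi+2\sqrt\chi,\qquad |\zeta|\le2\chi+2\sqrt\chi,\qquad \chi\le|e^\zeta-1|+|\zeta| .
\end{equation}
For fixed $P\in\cH$, it follows that $\KL(P,Q_j)\to0$ if and only if $d(P,Q_j)\to0$. This proves the description of $\cMb$ in Section 2.2.

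\begin{lemma}\label{lem:KL}
Let $C_G=\gamma(0)^2/\{\pi_0\pi_1G(\tau)\}$. For $P,Q\in\cH$,
\begin{align}
\KL(P,\Phi_sQ)&\le\KL(P,Q)+s\{\Delta(Q)-\Delta(P)\}+C_Gs^2/2, && s\in\mathbb R,\label{eq:descent}\\
\KL(\Phi_sP,\Phi_sQ)&\le e^{C|s|}\KL(P,Q), && |s|\le1.\label{eq:stable}
\end{align}
The constant $C$ depends on $P$ only through a bound on $\|\log\lambda^P\|$, and does not depend on $Q$ or $F$.
\end{lemma}

\begin{proof}
Let $Q_s=\Phi_sQ$. By \eqref{eq:flow} and \eqref{eq:duhamel},
\[
\partial_s\KL(P,Q_s)=\sum_i\pi_ic_i\int\!\!\int_0^\tau S_i^Pm_i^{Q_s}(\lambda_i^{Q_s}-\lambda_i^P)\,dt\,dF
=\Delta(Q_s)-\Delta(P).
\]
By \eqref{eq:lin}, $\partial_s\mu_i=-c_i\int_0^\tau m_i^2f_i/G\,dt$, so $|\partial_s\Delta(Q_s)|\le C_G$. This proves \eqref{eq:descent}.

Now move both $P$ and $Q$ along the flow. For one pair of curves,
\[
\partial_sk=\int_0^\tau G(\partial_s\log f^P)f^P\chi\,dt
+c_i\int_0^\tau S^P(\lambda^Q-\lambda^P)(m^Q-m^P)\,dt .
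\]
The first term is at most $Ck$ in absolute value, because $\partial_s\log f^P$ is bounded. Let $b=\int_0^\tau|\lambda^Q-\lambda^P|\,dt$. By \eqref{eq:duhamel}, $\|m^Q-m^P\|\le\gamma(0)\min(1,b)$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $b\le C(k+\sqrt k)$. Considering $k\le1$ and $k>1$ separately gives $b\min(1,b)\le Ck$. Hence $|\partial_sk|\le Ck$, and Gronwall's inequality gives \eqref{eq:stable}.
\end{proof}

Suppose that $\cM$ is robust. Take $P_0\in\cMb$, and put $P_s=\Phi_sP_0$ and $v(s)=\inf_{Q\in\cM}\KL(P_s,Q)$, so that $v(0)=0$. Let $s$ range over a compact interval and let $|h|\le1$. Choose a minimizing sequence $Q_j$ for $P_s$ with $\Delta(Q_j)\to\Delta(P_s)$. Lemma \ref{lem:KL} gives
\begin{align*}
v(s+h)&\le\KL(P_{s+h},Q_j)\le e^{C|h|}\KL(P_s,\Phi_{-h}Q_j)\\
&\le e^{C|h|}\bigl[\KL(P_s,Q_j)-h\{\Delta(Q_j)-\Delta(P_s)\}+C_Gh^2/2\bigr].
\end{align*}
Letting $j\to\infty$, we obtain
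\begin{equation}\label{eq:step}
v(s+h)\le e^{C|h|}\{v(s)+C_Gh^2/2\}.
\end{equation}
Taking $q$ steps of size $s/q$ from zero gives $v(s)\le e^{C|s|}C_Gs^2/(2q)$. As $q$ is arbitrary, $v(s)=0$ and $P_s\in\cMb$.

Conversely, suppose that $\cMb$ is invariant. The function $\KL(P,\cdot)$ is continuous for $d$, so it has the same infimum on $\cM$ and on $\cMb$. For $Q\in\cM$, the left side of \eqref{eq:descent} is at least this infimum. Minimizing the right side over $s$ gives \eqref{eq:excess}, which implies robustness. Finally, the one-parameter extension is invariant, and by \eqref{eq:stable} so is its closure. \qed

\section{Models Preserved by the Flows of Two Analyses}

Assume (A) and take $G=G_2$ in \eqref{eq:link}. We identify $\cH$ with the Banach space of bounded measurable functions $\ell_i(t|z)$. A \emph{field} is a pair $V=(V_0,V_1)$ of maps from bounded curves to bounded curves that are bounded and Lipschitz on bounded sets. It acts on $\cH$ by applying $V_i$ to each curve $\ell_i(\cdot|z)$. We require this action to preserve joint measurability, as it does for all the fields below.

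The flow $\Phi^{G_2}$ has the constant field $V^{(2)}=(c_0\gamma,c_1\gamma)$. By \eqref{eq:flow}, the flow $\Phi^{G_1}$ moves $\ell_i$ with velocity $c_i(\rho m+\int_t^\tau\rho\lambda m\,dv)$. Using $\lambda m=-R'$ and integrating by parts shows that its field is
\begin{equation}\label{eq:V1}
V^{(1)}_i(\ell)=c_i\{\rho\gamma+\Gamma(\ell)\},\qquad
\Gamma(\ell)(t)=\int_t^\tau R(v;\ell)\,d\rho(v).
\end{equation}
By Lemma \ref{lem:link}(b), $\Gamma$ is globally bounded and globally Lipschitz.

Call a field \emph{tangent} on an open ball $U\subset\cH$ if each of its integral curves that lies in $U$ and meets $\cMb$ lies entirely in $\cMb$. Since $\cMb$ is closed, it suffices to check this for short positive and negative times from each point of $\cMb\cap U$. In particular, tangency is a local property.

\begin{proposition}\label{prop:main}
Let $U$ be an open ball centered at $Q\in\cMb$. If $V^{(1)}$ and $V^{(2)}$ are tangent on $U$, then $\cMb$ contains every recalibration $P\in U$ of $Q$ that satisfies \eqref{eq:early} with $s=0$.
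\end{proposition}

We first give rules for producing tangent fields. Fix a ball of curves that contains all curves of all members of $U$. Bounds and Lipschitz constants of fields refer to this ball, and their sum is the \emph{field norm}. A \emph{shear at $r$} is a field that is zero in one arm and equals $e(t)\psi(\ell)$ in the other, where $e$ vanishes on $[r,\tau)$ and the scalar $\psi(\ell)$ depends only on the restriction of $\ell$ to $[r,\tau)$. Its flow is $\ell\mapsto\ell+se\psi(\ell)$. A constant field in one arm is a shear at $\tau$.

\begin{lemma}\label{lem:rules}
The following statements hold for tangency on $U$.
\begin{itemize}
\item[(a)] The tangent fields form a linear space.
\item[(b)] Let $V^j$ be tangent fields with uniformly bounded field norms, and let $V$ be a field. If $\|V_i^j(\ell)-V_i(\ell)\|\to0$ for each fixed curve $\ell$ and each $i$, then $V$ is tangent.
\item[(c)] If $e_j\psi$ are tangent shears at $r$ in one arm, and $e_j\to e$ boundedly and pointwise, then $e\psi$ is tangent.
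\item[(d)] Let $V$ and $W$ be tangent. Suppose either that $W$ is constant, or that $W$ is a shear at $r$ and all values of $V$ vanish on $[r,\tau)$. If $V^\epsilon(\ell)=V\{\ell+\epsilon W(\ell)\}$ is real analytic in $\epsilon\in\mathbb R$ for the field norm, then $V^\epsilon$ is tangent for every real $\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:link}(a), $\cMb$ is closed under uniformly bounded convergence of $\ell$ in $L^1(dt\,dF)$. In particular it is closed under bounded pointwise convergence.

(a) A scalar multiple only changes the time scale. For short times, alternating small steps along $V$ and $W$ stays in $U$ and converges uniformly to the flow of $V+W$, by the usual error bound for Euler's method.

(b) Start all flows at a point of $\cMb\cap U$. They remain in $U$ for a common short time. For each $(i,z)$ and $s\ge0$, Gronwall's inequality bounds the distance between the curves under $V^j$ and $V$ by
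\[
e^{Cs}\int_0^s\|V_i^j(\ell_\sigma)-V_i(\ell_\sigma)\|\,d\sigma ,
\]
where $\ell_\sigma$ follows $V$. This tends to zero by dominated convergence. Negative times are treated in the same way.

(c) For a common short time, the points $\ell+se_j\psi(\ell)$ lie in $\cMb\cap U$. They converge boundedly and pointwise to $\ell+se\psi(\ell)$.

(d) Around any point of $U$, choose a ball $O$ that the flow $\ell\mapsto\ell+\epsilon W(\ell)$ keeps inside $U$ for small $|\epsilon|$. Let $\ell_s$ be an integral curve of $V^\epsilon$ in $O$ that starts in $\cMb$. Under either hypothesis, $W(\ell_s)$ does not depend on $s$. Hence $\ell_s+\epsilon W(\ell_s)$ is an integral curve of $V$ in $U$. It starts in $\cMb$ because $W$ is tangent, and it stays there because $V$ is tangent. Flowing back along $W$ gives $\ell_s\in\cMb$.

Thus $V^\epsilon$ is tangent on $O$ for small $|\epsilon|$. By (a) and (b), the fields tangent on $O$ form a closed subspace for the field norm. The image of $V^\epsilon$ in the quotient space is analytic and vanishes near zero, so it vanishes for all $\epsilon$. Locality gives tangency on $U$.
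\end{proof}

The analyticity required in (d) holds whenever $W$ is constant and each $V_i$ is a constant curve plus a multiple of $\Gamma$. Indeed, the right sides of \eqref{eq:ode} and of $-R'=\lambda(\gamma-R)$ are entire functions of $(\ell,L,R)$, and the solutions are uniformly bounded for real $\ell$ in a bounded set. By Picard iteration and Gronwall's inequality, the solutions extend boundedly and holomorphically to all complex $\ell$ within a fixed distance of that set. Cauchy's estimates then show that the Taylor series in $\epsilon$ converges locally in the field norm.

For such a tangent field $V$, we may therefore replace $\ell$ by $\ell+\epsilon W$ for any constant tangent field $W$. Because $\Gamma$ is globally bounded and Lipschitz, part (b) also lets us pass to the limit as $\epsilon\to\infty$. We call this \emph{taking the limit of $V$ along $W$}. These limits are computed from Lemma \ref{lem:link}(c) and dominated convergence with respect to $d\rho$.

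\begin{proof}[Proof of Proposition \ref{prop:main}]
\emph{Step 1: separating the arms.} Put $g_*(t)=\int_t^\tau\gamma\,d\rho$, which is positive on $[0,\tau)$ by (A). Recall that $c_0>0>c_1$. The limits of $V^{(1)}$ along $V^{(2)}$ and along $-V^{(2)}$ are the constant fields
\begin{equation}\label{eq:twolimits}
\bigl(c_0(\rho\gamma+g_*),\ c_1\rho\gamma\bigr)
\qquad\text{and}\qquad
\bigl(c_0\rho\gamma,\ c_1(\rho\gamma+g_*)\bigr).
\end{equation}
The second minus the first is $(-c_0g_*,c_1g_*)$, which is negative in both arms. The limit of $V^{(1)}$ along this difference is $(c_0\rho\gamma,c_1\rho\gamma)$. Subtracting it from \eqref{eq:twolimits} and from \eqref{eq:V1} shows that $(g_*,0)$, $(0,g_*)$ and $(c_0\Gamma,c_1\Gamma)$ are tangent. Taking limits of the last field along $(-g_*,0)$ and $(0,-g_*)$ shows that $(0,\Gamma)$ and $(\Gamma,0)$ are tangent.

In Steps 2--4 we fix an arm. A field written with one component is zero in the other arm.

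\emph{Step 2: constant fields.} For $r\in(t_0,\tau]$, let $\cE_r$ be the space of bounded Borel functions on $[0,\tau)$ that are constant on $[0,t_0]$ and vanish on $[r,\tau)$. A linear combination of $V^{(2)}$ and $(c_0\rho\gamma,c_1\rho\gamma)$ has component $\{\rho(r)-\rho\}\gamma$ in the fixed arm. Along this combination, $R(v)$ tends to $\gamma(v)$ for $v<r$ and to zero for $v>r$. The limit of $\Gamma$ is therefore
\[
g_r(t)=\int_t^\tau I(v<r)\gamma(v)\,d\rho(v).
\]
As $r'\uparrow r$, the functions $(g_r-g_{r'})/\int_{r'}^r\gamma\,d\rho$ converge boundedly and pointwise to $1_{[0,r)}$. By Lemma \ref{lem:rules}(c) and the monotone class theorem, every $g\in\cE_\tau$ is a tangent constant field.

\emph{Step 3: linear shears.} Let $g\in\cE_\tau$ and $r\in(t_0,\tau)$, and put
\[
g'(t)=I(t_0<t<r)\{\rho(r)-\rho(t)\}\gamma(t).
\]
The fields $\Gamma(\ell+g+\epsilon g')$ are tangent. As $\epsilon\to\infty$, their integrands tend to $\gamma(v)$ for $t_0<v<r$ and remain equal to $R(v;\ell+g)$ for $v\ge r$. Subtracting the limit from $\Gamma(\ell+g)+g_r$ shows that
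\begin{equation}\label{eq:cut}
\int_t^\tau I(v<r)R(v;\ell+g)\,d\rho(v)
\end{equation}
is tangent.

Write $p=e^{\ell/G}$. Let $b$ be a Borel function bounded away from zero and infinity, and take $g=I(t>t_0)\,G\log(\eta b)$ with $\eta>0$. By \eqref{eq:ode}, the hazard corresponding to $\ell+g$ equals $\eta bp\{1+O(\eta)\}$ on $(t_0,\tau)$ as $\eta\to0$, uniformly on bounded sets. Hence
\[
\eta^{-1}R(v;\ell+g)\longrightarrow\int_v^\tau\gamma bp\,dt
\]
uniformly in $v>t_0$. By Lemma \ref{lem:link}(b), the Lipschitz constants of the left side remain bounded. Lemma \ref{lem:rules}(b) now shows that \eqref{eq:cut} remains tangent when $R(v;\ell+g)$ is replaced by $\int_v^\tau\gamma bp\,dt$. By linearity this holds for every bounded Borel function $b$.

Put $J_b(\ell)=\int_0^\tau\gamma bp\,dt$. If $b$ is supported in $[r,\tau)$ and $t_0<r'\le r$, the field just obtained, with $r'$ in place of $r$, is
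\[
\max\{\rho(r')-\rho(t),0\}\,J_b(\ell).
\]
This is a shear at $r$. Normalized differences in $r'$, taken as in Step 2, show that $eJ_b$ is tangent for every $e\in\cE_r$.

\emph{Step 4: polynomial shears.} For $r\in(t_0,\tau)$, let $\Psi_r$ be the linear space of functionals $\psi$ such that $e\psi$ is a tangent shear at $r$ for every $e\in\cE_r$. It contains the constants and all $J_b$ with $b$ supported in $[r,\tau)$. Also, $\Psi_{r'}\subset\Psi_r$ for $r<r'$.

Let $b$ be supported in $[r,r')$, let $\psi\in\Psi_{r'}$, and let $e\in\cE_r$. Apply Lemma \ref{lem:rules}(d) with $V=eJ_b$ and $W=G1_{[r,r')}\psi$. Here $V^\epsilon=\exp(\epsilon\psi)V$, which is analytic in $\epsilon$. Differentiating at zero gives
\begin{equation}\label{eq:product}
J_b\psi\in\Psi_r .
\end{equation}
Now let $b_1,\ldots,b_k$ be supported in $[r,\tau)$. Divide this interval into $q$ equal parts, split each $b_j$ accordingly, and expand $J_{b_1}\cdots J_{b_k}$. The terms whose $k$ intervals are distinct belong to $\Psi_r$, by applying \eqref{eq:product} repeatedly from the latest interval to the earliest. There are $O(q^{k-1})$ other terms, each with bound and Lipschitz constant $O(q^{-k})$. Letting $q\to\infty$ shows that $\Psi_r$ contains every polynomial in the functionals $J_b$ with $b$ supported in $[r,\tau)$.

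\emph{Step 5: reaching a recalibration.} Let $P$ be as in the proposition and put $\xi=\ell^P-\ell^Q$, so that $\|\xi\|$ is less than the radius of $U$. The integrals over intervals generate the Borel $\sigma$-field of $L^1[r,\tau)$. By Lemma \ref{lem:link}(a), $\cT_{ir}(Q)$ is therefore generated by the restriction of $\ell_i^Q(\cdot|z)$ to $[r,\tau)$, regarded as an element of $L^1$. Since $\gamma>0$, it is also generated by the variables $J_b\{\ell_i^Q(\cdot|z)\}$ with $b$ supported in $[r,\tau)$. Because $P$ is a recalibration, the restriction of $\xi_i(\cdot|z)$ to $[r,\tau)$ is $\cT_{ir}(Q)$-measurable.

Take an equally spaced grid $t_0=r_0<\cdots<r_q=\tau$. Put $I_1=[0,r_1)$ and $I_j=[r_{j-1},r_j)$ for $j\ge2$. For $2\le j<q$, let $\xi_{ij}(z)$ be the average of $\xi_i(\cdot|z)$ over $I_{j+1}$. Let $\xi_{i1}$ be the conditional expectation of $\xi_i^0$ given $\cT_{ir_1}(Q)$, or zero if $t_0=0$. Each $\xi_{ij}$ is $\cT_{ir_j}(Q)$-measurable and bounded by $\|\xi\|$. As $q\to\infty$,
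\[
\sum_{j<q}1_{I_j}(t)\,\xi_{ij}(z)\longrightarrow\xi_i(t|z)\qquad\text{in }L^1(dt\,dF).
\]
On $(t_0,\tau)$ this follows from Lebesgue's differentiation theorem. On $[0,t_0)$ it follows from martingale convergence, since the $\sigma$-fields $\cT_{ir}(Q)$, $r>t_0$, generate $\cT_{it_0}(Q)$.

Each $\xi_{ij}$ can be approximated in $L^1(F)$ by a continuous function, with the same bound, of finitely many variables $J_b(\ell_i^Q)$ with $b$ supported in $[r_j,\tau)$. These variables are bounded. By the Weierstrass theorem, we may replace the continuous function by a polynomial $\psi_{ij}$ for which $\sup_z|\psi_{ij}\{\ell_i^Q(\cdot|z)\}|$ is less than the radius of $U$.

By Step 4, $1_{I_j}\psi_{ij}$ is a tangent shear in arm $i$. Starting from $Q$, follow these shears for unit time in the order $j=1,\ldots,q-1$, in each arm. When the $j$th shear is applied, the curve on $[r_j,\tau)$ has not yet been changed, so the shear adds exactly $1_{I_j}\psi_{ij}(\ell_i^Q)$. The intervals are disjoint, so the whole path stays in $U$ and hence in $\cMb$. Its endpoint can be made arbitrarily close to $\ell^P$ in $L^1(dt\,dF)$ while remaining in $U$. Therefore $P\in\cMb$.
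\end{proof}

\section{Proof of Theorem 2}

Suppose that $\cM$ is robust at $G_1$ and $G_2$. By Theorem \ref{thm:one}, $V^{(1)}$ and $V^{(2)}$ are tangent on every ball. Let $P$ be a recalibration of $Q\in\cMb$ that satisfies \eqref{eq:early}. When $t_0=0$ this condition is empty, and we take $s=0$. The member $Q'=\Phi_s^{G_2}Q$ of $\cMb$ has the same $\sigma$-fields $\cT_{ir}$ as $Q$. Proposition \ref{prop:main}, applied to a large ball centered at $Q'$, gives $P\in\cMb$. This proves necessity in (b) and the implication from (i) to (ii) in (a).

For the converse, let $G$ be any follow-up function. By Lemma \ref{lem:link}(a), the hazard of $\Phi_s^GQ$ on $[r,\tau)$ is an $L^1$-continuous function, on bounded sets, of the log hazard of $Q$ on $[r,\tau)$. Thus $\Phi_s^GQ$ is a recalibration of $Q$. By Theorem \ref{thm:one}, (ii) implies (iii), which in turn implies (i).

If $t_0>0$, then $\Phi_s^{G_2}Q$ satisfies \eqref{eq:early} by definition. By \eqref{eq:V1}, the flow $\Phi_s^{G_1}$ changes $\ell_i$ on $[0,t_0)$ by
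\[
s\rho(0)c_i\gamma(t)+c_i\int_0^s\Gamma(\ell_{i,\sigma})(t_0)\,d\sigma ,
\]
where $\ell_{i,\sigma}$ is the curve at flow time $\sigma$. The last term does not depend on $t$ and is $\cT_{it_0}(Q)$-measurable, so \eqref{eq:early} holds again. The condition in (b) therefore makes $\cMb$ invariant under both flows, and Theorem \ref{thm:one} gives robustness. \qed

\section{Proof of Theorem 3}

Write $\alpha^P(z)=\mu_1^P(z)-\mu_0^P(z)$. By Lemma \ref{lem:link}(b), $\alpha^P$ is Lipschitz in $\ell^P$, uniformly in $z$. Hence there are a ball $U$ centered at $Q$, sets $\mathcal Z_+$ and $\mathcal Z_-$ of positive probability, and $\eta_0>0$, such that every $P\in U$ has $\alpha^P\ge\eta_0$ on $\mathcal Z_+$ and $\alpha^P\le-\eta_0$ on $\mathcal Z_-$. For $P\in U$, put $a^P=\int\alpha^P\,dF$. Let $F^P$ be the probability distribution whose density with respect to $F$ is proportional to
\[
1+\frac{\max(-a^P,0)}{\int_{\mathcal Z_+}|\alpha^P|\,dF}\,1_{\mathcal Z_+}
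+\frac{\max(a^P,0)}{\int_{\mathcal Z_-}|\alpha^P|\,dF}\,1_{\mathcal Z_-}.
\]
Then $\int\alpha^P\,dF^P=0$, so the pair $(P,F^P)$ satisfies $H_0$. Moreover, $\log(dF^P/dF)$ is bounded and Lipschitz in $P\in U$, uniformly in $z$. In particular, all these covariate distributions give the same closure $\cMb$.

Let $G$ be $G_1$ or $G_2$, and let $P_s=\Phi_s^GP_0$ be a compact segment of a path in $U$, with $P_0\in\cMb$. Define $v(s)=\inf_{Q'\in\cM}\KL_G(P_s,Q')$, where the divergence is computed under $F^{P_s}$. Replacing $F^{P_{s+h}}$ by $F^{P_s}$ changes any divergence by a factor of at most $e^{C|h|}$. Null-robustness supplies the minimizing sequence used to derive \eqref{eq:step}, and the constants in Lemma \ref{lem:KL} do not depend on the covariate distribution. Hence \eqref{eq:step} holds with a larger $C$, and $v(s)=0$ along the path.

Thus $V^{(1)}$ and $V^{(2)}$ are tangent on $U$. By Lemma \ref{lem:link}(a), $U$ contains all $P$ whose log hazards are sufficiently close to those of $Q$. Proposition \ref{prop:main} completes the proof. \qed

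\section{Proof of Theorem 4}

Fix an analysis and an arm, and suppress their indices where possible. Restrict $\beta$ to a compact neighborhood of $\beta_k$. Put $\theta=e^{\beta^Tz}$, $w=1/G$, and $\omega(t|z)=m(t|z;\beta,B)/\gamma(t)$ for $t<\tau$. Then $e^{-\theta B(t)}\le\omega\le1$. With $S$ and $\lambda$ denoting the true curves, define
\[
y(t;\beta,B)=\pi_iG(t)\int S\omega\theta\,dF,\qquad
h(t;\beta,B)=\frac{\int S\omega\lambda\,dF}{\int S\omega\theta\,dF}.
\]
Whatever $B$ is, $h\le\bar h=\sup\lambda/\inf\theta$. Let $\mathcal B$ be the class of nonincreasing right-continuous functions $B$ with $B(\tau)=0$ and $B\le\bar b=\tau\bar h+1$. On this class $y$ is bounded away from zero, and $h(t;\beta,B)$ is Lipschitz in $\beta$ and in the restriction of $B$ to $[t,\tau]$, for the supremum norm. Picard iteration gives a unique $B^*\in\mathcal B$ with
\[
B^*(t)=\int_t^\tau h(v;\beta_k,B^*)\,dv .
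\]
Set $m^*=m(\cdot|\cdot;\beta_k,B^*)$.

\emph{Empirical process bounds.} For $B,B'\in\mathcal B$,
\[
|R(t|z;\beta,B)-R(t|z;\beta',B')|
\le C\Bigl\{|\beta-\beta'|+|B-B'|(t)+\int|B-B'|\,d\kappa\Bigr\}.
\]
For an enrolled patient, integration by parts gives
\[
D(R)=w(X)\{\delta\gamma(X)+(1-\delta)R(X|Z)\}-w(0)R(0|Z)-\int_0^XR(t|Z)\,dw(t).
\]
Uniformly bounded monotone functions have bracketing entropy $O(1/\epsilon)$ in $L^2$ of any finite measure \citep[Theorem 2.7.5]{vdVW96}. Apply this to the sum of $\kappa$, $dw$, a unit mass at zero, and the distribution of $X$ among enrolled patients. The last two displays then show that the classes $\{I(A=i)D(R)\}$ and $\{I(E\le u)m(0|Z)\}$, indexed by $(\beta,B)$, have finite bracketing integrals and are Donsker.

The same brackets show that the class of functions
\[
I(A=i,\ E\le u,\ X>t)\,\delta\,\omega(X|Z)/y(X),
\]
indexed by $(t,\beta,B)$, is Glivenko--Cantelli. Here we use that these functions are uniformly bounded and that $\gamma$ is bounded below outside an arbitrarily short interval at $\tau$. Finally, the functions $z\mapsto\omega(t|z)\theta$ are uniformly bounded and uniformly Lipschitz on a bounded set. The empirical mean of $I(A=i)Y(t)\omega(t|Z)\theta$ therefore converges to $y(t)$ uniformly in $(t,\beta,B)$.

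\emph{Convergence of the fitted curves.} With probability tending to one, all risk sets have at least $\eta n$ members, for some $\eta>0$. At an event time with $\hat B(t_j)\le\bar b$, equation \eqref{eq:back} gives $d_j=O(1/n)$. Expanding the exponential then gives
\[
d_j=\frac{\hat\omega(t_j|Z_{(j)})}{\sum_{l\in\mathcal R_j}\hat\omega(t_j|Z_l)e^{\hat\beta^TZ_l}}+O(n^{-2}),
\]
uniformly in $j$. Let $\sigma$ be the largest event time with $\hat B(\sigma-)>\bar b$, or zero if there is none. On $[\sigma,\tau]$, the function $\hat B$ agrees with $\min(\hat B,\bar b)\in\mathcal B$. Summing the last display and using the uniform laws above, we obtain
\[
\hat B(t)=\int_t^\tau h(v;\hat\beta,\hat B)\,dv+o_p(1),\qquad\text{uniformly in }t\ge\sigma .
\]
If $\sigma>0$, it follows that $\hat B(\sigma-)\le\tau\bar h+o_p(1)$. Hence $\sigma=0$ with probability tending to one. Gronwall's inequality now gives $\|\hat B-B^*\|=o_p(1)$, and so $\|\hat m-m^*\|=o_p(1)$.

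\emph{Asymptotic linearity.} The function $\hat R(\cdot|z)$ is a step function whose jump at $t_j$ is
\[
-\{1-\exp(-e^{\hat\beta^Tz}d_j)\}\,\hat m(t_j|z).
\]
Let $\mathbb P_n$ denote the empirical mean and $\mathbb P$ the expectation over a new patient. Multiplying \eqref{eq:back} by $w(t_j)$ and summing over $j$ gives $\mathbb P_n\{I(A=i)D(\hat R)\}=0$. On the other hand, for any fixed $(\beta,B)$, the conditional expectation of $D(R)$ given $A=i$ and $Z$ is
\[
\int_0^\tau(\gamma-R)f\,dt+\int_{(0,\tau]}S\,dR=m(0|Z;\beta,B)-\mu_i(Z).
\]
Together these yield the exact identity
\[
\int\{\hat m(0|z)-\mu_i(z)\}\,dF(z)=-\pi_i^{-1}(\mathbb P_n-\mathbb P)\{I(A=i)D(\hat R)\}.
\]
In particular, $\int m^*(0|z)\,dF=\int\mu_i\,dF$. The average of $\hat m(0|Z)$ over the enrolled patients differs from $\int\hat m(0|z)\,dF$ by
\[
\frac{(\mathbb P_n-\mathbb P)\bigl[I(E\le u)\{\hat m(0|Z)-\int\hat m(0|z)\,dF\}\bigr]}{\mathbb P_nI(E\le u)} .
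\]
By the Donsker property, we may replace $\hat m$ by $m^*$ and $\hat R$ by $R^*$ in both empirical process terms, with error $o_p(n^{-1/2})$. Subtracting the two arms gives $\hat\Delta_k-\Delta=\mathbb P_n\varphi_k+o_p(n^{-1/2})$, with $\mathbb P\varphi_k=0$. The multivariate central limit theorem gives joint normality.

\emph{Covariances.} Each $\hat R(\cdot|z)$ is monotone and bounded by $\gamma(0)$. Replacing $G$ by a uniformly consistent estimate therefore changes $D(\hat R)$ by $o_p(1)$, uniformly over patients. The integrated form of $D$ shows that $D(\hat R)-D(R^*)$ is also uniformly $o_p(1)$. The law of large numbers gives consistency of the covariance estimate.

If the Cox model is correct and $\beta_k$ is its coefficient, then $h(t;\beta_k,B)$ equals the true baseline hazard for every $B$. Hence $m^*_{ik}$ is the true function $m_i$ at every analysis, and in arm $i$,
\[
D_k(R^*_{ik})=\int_0^\tau\frac{m_i}{G_k}\,(dN_k-Y_k\lambda_i\,dt).
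\]
These martingale integrals have mean zero given $(E,T^c,A,Z)$, so they are uncorrelated with the first term of \eqref{eq:IF}. For $j\le k$, we have $Y_jY_k=Y_j$ and $I(E\le u_j)I(E\le u_k)=I(E\le u_j)$. The factors $G_j$ therefore cancel from the covariance, which gives \eqref{eq:II}. \qed

\end{document}
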